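\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hk}{\widehat k}
\newcommand{\toD}{\xrightarrow{\mathcal D}}

\title{Testing a Pareto tail with the Stein--Laplace statistic after threshold selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhati, Ebner and Khandelwal obtained the weighted chi-square null limit and the consistency of a Stein--Laplace test for an exact Pareto law with known endpoint. We extend both results to thresholds selected from the data, and allow the null tail to be only approximately Pareto. We give a necessary and sufficient condition for the weighted chi-square limit to survive selection. If the candidate numbers of exceedances span a power of $n$, a rule may use the Hill estimate, all discarded observations and the smallest fraction $o(1/\log\log n)$ of the retained ones. This order is sharp, and we compute the worst-case size at the boundary. The maximum of the statistic over thresholds has an explicit Gumbel limit, and bootstrapping it gives a calibration valid for every selection rule. Consistency holds simultaneously at all thresholds retaining a fixed fraction of the sample, without moment assumptions. For ordered testing we derive the joint limit of the selected threshold, the shape estimator and the empirical discrepancy.
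\end{abstract}

\section{Introduction}

A Pareto model is usually fitted to the observations above a threshold, and the threshold is usually chosen after inspecting the data. For $\alpha>0$, let $\mathcal P(\alpha)$ be the law with distribution function $1-x^{-\alpha}$, $x\ge1$. Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) with distribution $F$ on $[1,\infty)$, and let $F_u$ be the conditional law of $X_1/u$ given $X_1>u$. We are concerned with the hypothesis
\[
H_0(u):F_u\in\{\mathcal P(\alpha):\alpha>0\}
\]
at a threshold $u$ that depends on the sample.

Recent tests for the known endpoint $u=1$ include those of \citet{BK}, \citet{NDB} and \citet{BEK}. The last paper introduces an integrated squared Stein--Laplace discrepancy $S_n$. Its Theorem~4 gives a weighted chi-square limit for $nS_n$ under $\mathcal P(\alpha)$, and its Theorem~5 gives consistency when $0<\E\log X_1<\infty$. Critical values come from the fitted covariance operator or from a parametric bootstrap. The authors leave two questions open: the joint limit of a selected threshold, the shape estimator and the discrepancy, and the conditions under which their calibrations remain valid after selection.

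Tests based on a deterministic number of upper order statistics are studied by \citet{DHL} and \citet{KP}. Threshold selection is reviewed by \citet{BD}. It may use the fluctuations of the estimator of \citet{Hill}, as in \citet{DK} and \citet{GH}, or ordered goodness-of-fit tests \citep{CS,BYZ}. The work closest to ours is that of \citet{DJRW}, who derive limit laws for the threshold and the Hill estimator under the minimum-distance rule of \citet{CSN}. For hypotheses involving covariates, selected thresholds are considered by \citet{PLS} and \citet{Yang}. We know of no earlier necessary and sufficient condition for the validity of a Pareto test after selection.

We address both open questions. Let $S_k$ be the statistic computed from the $k$ largest observations, where $k$ is selected from a window of logarithmic width $w_n$. A rule has look-ahead $h_n$ if its decision to stop at $k$ uses only the discarded observations, the Hill estimate and the smallest fraction $1-e^{-h_n}$ of the retained observations. Our main result, Theorem~\ref{thm:main}, states that the weighted chi-square limit holds for all such rules if and only if
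\begin{equation}\label{eq:criterion}
\min(h_n,w_n)\log(2+w_n)\longrightarrow0 .
\end{equation}
The same condition characterizes the validity of the two calibrations. The null limit of \citet{BEK} is the case of an exact Pareto sample and the window $\{n\}$. When \eqref{eq:criterion} fails, a calibration based on the maximum over the window restores the level. Over all thresholds its critical value grows only like $\log\log n$. We also remove the finite logarithmic moment from the consistency theorem.

Section~\ref{sec:tests} defines the statistics and the selection rules. Section~\ref{sec:asy} contains the null limits, the calibration, the consistency theorem and the joint limit under ordered testing. Section~\ref{sec:conc} discusses the scope of the results.

\section{Goodness-of-fit tests at a selected threshold}\label{sec:tests}

\subsection{The Stein--Laplace discrepancy above an order statistic}

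Let $\HH:=L^2((0,\infty),\mathrm dt)$, with norm $\|\cdot\|$. For $x>0$ define elements of $\HH$ by
\[
\ell_x(t):=x^{-1}e^{-tx},\qquad m_x(t):=(t+x^{-1})e^{-tx}.
\]
By \citet[Theorem~1]{BEK}, a positive random variable $X$ has law $\mathcal P(a)$ if and only if $\E[m_X(t)+a\ell_X(t)]=a\ell_1(t)$ for all $t>0$. Integration by parts gives, more generally,
\begin{equation}\label{eq:stein}
\E[m_{xX}+a\ell_{xX}]=a\ell_x,\qquad X\sim\mathcal P(a),\quad x\ge1 .
\end{equation}

Order the sample decreasingly, $X_{(1)}\ge\cdots\ge X_{(n)}$, and put $X_{(n+1)}:=1$. For $i\le k\le n$ let $R_{i,k}:=X_{(i)}/X_{(k+1)}$, and define
\[
\ha_k:=\frac{k}{\sum_{i\le k}\log R_{i,k}},\qquad
D_k:=\ha_k\ell_1-\frac1k\sum_{i\le k}\bigl(m_{R_{i,k}}+\ha_k\ell_{R_{i,k}}\bigr),\qquad S_k:=\|D_k\|^2,
\]
with $\ha_k:=1$ if its denominator vanishes. For $k=n$ this is the statistic of \citet{BEK}, whose closed form applies to every $k$. For $k<n$ it is scale invariant, so the lower bound $1$ is only a choice of units.

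Fix a level $\beta\in(0,1)$. Let $Q_a$ denote the limit in law of $nS_n$ under $\mathcal P(a)$, and let $q(a)$ be its $(1-\beta)$-quantile. The unadjusted test rejects at $k$ if $kS_k>q_k(\ha_k)$. Here $q_k(a)$ is either $q(a)$ (covariance-operator calibration) or the $(1-\beta)$-quantile of $kS_k$ under $\mathcal P(a)$ (parametric bootstrap). All results hold for both choices.

\subsection{Selection rules and the null condition}

The candidates form a deterministic window $k_n\le k\le K_n$, where $k_n\to\infty$ and $K_n\le n$. Its width is $w_n:=\log(K_n/k_n)$. Define
\[
\mathcal G_j:=\sigma\Bigl(\sum_{i\le j}\log X_{(i)},\,X_{(j+1)},\ldots,X_{(n)}\Bigr).
\]
These $\sigma$-fields grow as $j$ decreases, and $\mathcal G_j$ determines the Hill estimates $\ha_k$, $k\ge j$. They form a sufficient filtration in the sense of \citet{FTTT}.

For $h_n\in[0,\infty]$ put $j(k):=\max(1,\lceil e^{-h_n}k\rceil)$. The class $\mathcal R_n$ of \emph{rules with look-ahead $h_n$} consists of all statistics $\hk$ with values in the window such that
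\[
\{\hk=k\}\in\mathcal G_{j(k)}\quad\text{for every }k .
\]
The class increases with $h_n$. For $h_n=0$ it contains the rules that raise the threshold and stop on the basis of the Hill plot seen so far. For $h_n=\infty$ it contains all rules based on the ordered sample.

Our null condition is that $F$ is continuous and that, for some $\alpha>0$,
\begin{equation}\label{eq:null}
\zeta_n:=\E\Bigl[d_{\mathrm{TV}}\bigl(F_u^{\otimes K_n},\mathcal P(\alpha)^{\otimes K_n}\bigr)\big|_{u=X_{(K_n+1)}}\Bigr]\longrightarrow0,\tag{N}
\end{equation}
where $d_{\mathrm{TV}}$ is the total variation distance.

\begin{rmk}
Condition \eqref{eq:null} holds for $F=\mathcal P(\alpha)$ with $K_n\le n$, and for a Pareto law with unknown endpoint with $K_n\le n-1$. It holds for a continuous $F$ with a Pareto tail of mass $p$ if $\limsup K_n/n<p$. It also holds if $F$ has density $c_0x^{-\alpha-1}\{1+O(x^{-\alpha\rho})\}$ as $x\to\infty$, with $\rho>0$, and $K_n=o(n^{2\rho/(2\rho+1)})$. In that case $\mathrm dF_u/\mathrm d\mathcal P(\alpha)=1+O(u^{-\alpha\rho})$ uniformly. The Hellinger bound for products then gives a distance $O(K_n^{1/2}u^{-\alpha\rho})$, and $X_{(K_n+1)}^{-\alpha}=O_{\PP}(K_n/n)$.
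\end{rmk}

\section{Asymptotics}\label{sec:asy}

The letters $c,C$ denote positive constants that may change from line to line. Let $E,E_1,E_2,\ldots$ be iid standard exponential variables, and put
\[
L_{i,k}:=\sum_{j=i}^k\frac{E_j}{j},\qquad \overline E_k:=\frac1k\sum_{j\le k}E_j=\frac1k\sum_{i\le k}L_{i,k}.
\]
By the representation of \citet{Renyi}, the array $(R_{i,k})$ has under $\mathcal P(a)$ the law of $(\exp(L_{i,k}/a))$. We write $\ha_k^a=a/\overline E_k$, $D_k^a$ and $S_k^a$ for the statistics computed from the latter array.

If $F$ is continuous, then given $X_{(K_n+1)}=u$ and all smaller observations, the ratios $R_{i,K_n}$ form an ordered sample from $F_u$. Replacing them by an independent ordered sample from $\mathcal P(\alpha)$ changes every probability by at most $\zeta_n$. Under \eqref{eq:null} we may therefore work in the \emph{ideal model}. In it $R_{i,k}=\exp(L_{i,k}/\alpha)$ for $k\le K_n$, and the $E_j$ are independent of $X_{(K_n+1)},\ldots,X_{(n)}$.

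\subsection{Null limit at all thresholds}

Let $W$ be a two-sided Brownian motion with $W(0)=0$. For a smooth real or $\HH$-valued function $g$ on $[0,\infty)$ that decays exponentially together with its derivatives, define the stationary Gaussian process
\[
I[g](\tau):=\int_{-\infty}^\tau g(\tau-\sigma)\dd W(\sigma)=-\int_0^\infty g'(z)\{W(\tau)-W(\tau-z)\}\dd z .
\]
With $\Lambda(\tau):=\int_0^\infty e^{-z/4}|W(\tau)-W(\tau-z)|\dd z$, the second expression gives
\begin{align}
\|I[g](\tau)\|&\le\Lambda(\tau)\sup_ze^{z/4}\|g'(z)\|,\label{eq:Ibound}\\
I[g](\tau)-I[g](\sigma)&=g(0)\{W(\tau)-W(\sigma)\}+\int_\sigma^\tau I[g'](r)\dd r.\label{eq:increment}
\end{align}
Fernique's theorem, stationarity and a union bound yield
\begin{equation}\label{eq:Lambda}
\PP\Bigl[\max_{[\tau,\tau+w]}\Lambda>y\Bigr]\le C(1+w)e^{-cy^2},\qquad y>0.
\end{equation}
Thus the maximum is $O_\PP(\sqrt{\log(2+w)})$, and $\Lambda(\tau)=O(1+\tau)$ for $\tau\ge0$ almost surely.

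For $X\sim\mathcal P(a)$ set
\[
\gamma_a(z):=e^{-z/2}\bigl(m_{\exp(z/a)}-\E m_X\bigr),\qquad Z_a:=I[\gamma_a],\qquad A:=I[z\mapsto e^{-z/2}].
\]
For every $j$, the norms of $(x\partial_x)^jm_x$ and $(x\partial_x)^j\ell_x$ are $O(x^{-3/2})$. Hence each derivative of $\gamma_a(z)$ in $(a,z)$ is $O(e^{-z/2})$ for $a$ in a compact subset of $(0,\infty)$. On such a set \eqref{eq:Ibound} gives
\begin{equation}\label{eq:Lip}
\|Z_a\|+\|I[\gamma_a']\|+|A|\le C\Lambda,\qquad \|Z_a-Z_b\|\le C|a-b|\Lambda .
\end{equation}

\begin{thm}\label{thm:strong}
The sequence $(E_j)$ and $W$ can be defined on one probability space so that, almost surely,
\[
\sqrt k\,(\ha_k^a-a)=-aA(\tau)+O(k^{-1/4}),\qquad \sqrt k\,D_k^a=Z_a(\tau)+O(k^{-1/4})\quad\text{in }\HH,
\]
uniformly in $k\ge1$, in $\tau\in[\log k,\log(k+1)]$, and in $a$ in compact subsets of $(0,\infty)$.
\end{thm}

\begin{proof}
All bounds in this proof hold almost surely, with random constants. By \citet{KMT}, there is a Brownian motion $B$ with $\sum_{j\le r}E_j=r+B(r)+O(\log(1+r))$ for $r\ge1$. Define $W$ by $\mathrm dW(\sigma)=e^{-\sigma/2}\dd B(e^\sigma)$. Then $A(\log k)=B(k)/\sqrt k$, and the first expansion follows for $\tau=\log k$.

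Since $B(r)=O(r^{5/8})$ for $r\ge1$, integration by parts gives, uniformly over $k$ and noninteger $r\in(1,k)$,
\begin{equation}\label{eq:L}
L_{\lceil r\rceil,k}=\log\frac kr+\int_r^k\frac{\mathrm dB(v)}v+O(r^{-3/4}),\qquad \int_r^k\frac{\mathrm dB(v)}v=O(r^{-3/8}).
\end{equation}
For $0<r<1$ the stochastic integral is $O(r^{-3/4})$, because $B(r)=O(r^{1/4})$ there. Let $\phi:[0,\infty)\to\HH$ be smooth and bounded, with bounded derivatives. We expand $\phi(L_{\lceil r\rceil,k})$ about $\log(k/r)$, with remainder $O(r^{-3/4})$, and integrate over $r$. The range $r<1$ contributes $O(1)$ to each term, so
\[
\sum_{i\le k}\phi(L_{i,k})=k\,\E\phi(E)+\int_0^k\phi'\Bigl(\log\frac kr\Bigr)\int_r^k\frac{\mathrm dB(v)}v\dd r+O(k^{1/4}).
\]
Interchanging the integrals and substituting $v=ke^{-z}$ gives
\begin{equation}\label{eq:phi}
\frac1{\sqrt k}\sum_{i\le k}\{\phi(L_{i,k})-\E\phi(E)\}=I[\widetilde\phi](\log k)+O(k^{-1/4}),
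\end{equation}
where
\[
\widetilde\phi(z):=e^{-z/2}\,\E\phi'(z+E)=e^{-z/2}\{\E\phi(z+E)-\phi(z)\}
\]
is a form of the hazard transform of \citet{EJ}. The remainder depends on $\phi$ only through bounds for $\phi,\phi',\phi''$. For the functions used next, the interchange holds for all $a$ simultaneously, since both sides are continuous in $a$.

Write $x=e^{z/a}$, $\phi_1(z):=m_x+a\ell_x$ and $\phi_2(z):=\ell_x$. Then
\begin{equation}\label{eq:Dsplit}
D_k^a=\Bigl\{a\ell_1-\frac1k\sum_{i\le k}\phi_1(L_{i,k})\Bigr\}+(\ha_k^a-a)\Bigl\{\ell_1-\frac1k\sum_{i\le k}\phi_2(L_{i,k})\Bigr\}.
\end{equation}
By \eqref{eq:stein}, we have $\E\phi_1(E)=a\ell_1$, $\widetilde\phi_1(z)=-e^{-z/2}m_x$ and $a\{\ell_1-\E\phi_2(E)\}=\E m_X$. By \eqref{eq:phi}, the last bracket in \eqref{eq:Dsplit} equals $a^{-1}\E m_X+O(k^{-3/8})$. Applying \eqref{eq:phi} to the first bracket proves the second expansion for $\tau=\log k$.

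Finally, the Borel--Cantelli lemma shows that the oscillation of $W$ on $[\log k,\log(k+1)]$ is $O(k^{-1/4})$. By \eqref{eq:increment} and \eqref{eq:Lip}, the same is true of $A$ and $Z_a$.
\end{proof}

It follows that $Q_a\stackrel{\mathcal D}=\|Z_a(0)\|^2$, and that the covariance operator $\mathcal K_a$ of the limit has the kernel
\begin{equation}\label{eq:kernel}
\int_0^\infty\gamma_a(z)(s)\,\gamma_a(z)(t)\dd z=\mathrm{Cov}[m_X(s),m_X(t)],\qquad X\sim\mathcal P(a).
\end{equation}
This form of the kernel gives the spectral information needed below.

\begin{lem}\label{lem:spectrum}
The operator $\mathcal K_a$ has an orthonormal eigenbasis $(e_i)$ with positive eigenvalues $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$, and $e_1$ can be chosen so that $\langle\gamma_a(0),e_1\rangle>0$.
\end{lem}

\begin{proof}
If $\mathcal K_af=0$, then $\langle m_x,f\rangle$ is constant in $x\ge1$. It tends to zero at infinity and so vanishes. With $\varphi$ the Laplace transform of $f$, we have $\langle m_x,f\rangle=-x\{\varphi(x)/x\}'$. Thus $\varphi(x)/x$ is constant, which forces $\varphi=0$ and $f=0$.

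Since $m_x(t)$ is strictly decreasing in $x$, both the kernel \eqref{eq:kernel} and the function $\gamma_a(0)=m_1-\E m_X$ are strictly positive. By Jentzsch's theorem, the largest eigenvalue is simple and has a positive eigenfunction.
\end{proof}

The proof of the next lemma uses the stratification method of \citet{DLS}.

\begin{lem}\label{lem:atoms}
Let $f$ be a continuous $\HH$-valued function on a compact interval. The laws of the maximum and the minimum of $\|Z_a+f\|$ on that interval have no atoms in $(0,\infty)$.
\end{lem}

\begin{proof}
Let $\Phi$ be either functional, let $z:=Z_a+f$, and fix $b>0$. For rational $\sigma$ and $i\ge1$ put $v(\tau):=\E[Z_a(\tau)\langle Z_a(\sigma),e_i\rangle]$. The process $Z_a$ is the sum of $\lambda_i^{-1}\langle Z_a(\sigma),e_i\rangle v$ and an independent process. A Lipschitz function on $\mathbb R$ has derivative zero almost everywhere on each level set. Hence, almost surely on $\{\Phi(z)=b\}$, the map $y\mapsto\Phi(z+yv)$ has derivative zero at $0$ for all these $v$.

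Let the extremum be attained at $\tau_0$. The map $y\mapsto\|z(\tau_0)+yv(\tau_0)\|$ is differentiable at $0$ and touches the preceding map from one side. Therefore $\langle z(\tau_0),v(\tau_0)\rangle=0$. Letting $\sigma\to\tau_0$ gives $\lambda_i\langle z(\tau_0),e_i\rangle=0$ for every $i$, which contradicts $\|z(\tau_0)\|=b$.
\end{proof}

The distribution function of $Q_\alpha$ is continuous and strictly increasing on $[0,\infty)$. By Theorem~\ref{thm:strong} and \eqref{eq:Lip}, $q_k(a)\to q(\alpha)$ as $k\to\infty$ and $a\to\alpha$. In the ideal model we thus have, almost surely,
\begin{equation}\label{eq:qconv}
\ha_k-\alpha=O(k^{-3/8}),\qquad \max_{k_n\le k\le K_n}|q_k(\ha_k)-q(\alpha)|\to0 .
\end{equation}
From now on $Z:=Z_\alpha$ and $\gamma:=\gamma_\alpha$, and $\lambda_i,e_i$ refer to $\mathcal K_\alpha$.

\subsection{Null limit at a selected threshold}

The worst-case size of the unadjusted test is
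\[
\overline\beta_n:=\sup_{\hk\in\mathcal R_n}\PP\bigl[\hk S_{\hk}>q_{\hk}(\ha_{\hk})\bigr].
\]
Its limit will be expressed through $\beta_\alpha(y):=\PP[\|Z(0)+y\gamma(0)\|^2>q(\alpha)]$. This function is even and continuous, and it increases strictly on $[0,\infty)$ from $\beta$ to $\beta_\alpha(\infty):=1$. To see the monotonicity, write the squared norm as $\sum_i(\sqrt{\lambda_i}N_i+y\langle\gamma(0),e_i\rangle)^2$ with iid standard normal $N_i$. Each term is stochastically nondecreasing in $|y|$. By Lemma~\ref{lem:spectrum}, the first term increases strictly, and the sum of the others is below $q(\alpha)$ with positive probability.

\begin{thm}\label{thm:main}
Assume \eqref{eq:null}.
\begin{enumerate}
\item[(a)] The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\min(h_n,w_n)\log(2+w_n)\to0$;
\item[(ii)] $\hk S_{\hk}\toD Q_\alpha$ for every sequence of rules $\hk\in\mathcal R_n$;
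\item[(iii)] $\overline\beta_n\to\beta$.
\end{enumerate}
\item[(b)] If $w_n\to\infty$ and $h_n\log w_n\to\omega\in[0,\infty]$, then $\overline\beta_n\to\beta_\alpha(\sqrt{2\omega})$.
\end{enumerate}
\end{thm}

\begin{proof}
We work in the ideal model. By \eqref{eq:qconv}, the critical value may be replaced by $q(\alpha)$. We split the discrepancy into a part that the rule can see and a part that keeps its null law. In Steps 1--3 assume that $h_n\to0$ and $h_n\log(2+w_n)\to\omega<\infty$.

\emph{Step 1: the visible part.} For $k$ in the window and $j=j(k)$, define the $\mathcal G_j$-measurable variable
\[
J_k:=\sqrt k\,(1-\ha_k/\ha_j)=\sqrt k\,(\overline E_k-\overline E_j)/\overline E_k .
\]
Put $V_k:=W(\log k)-W(\log j)$, and note that $0\le\log(k/j)\le h_n$. By \citet[Lemma~1.2.1]{CR}, for $\varepsilon>0$ and $0<h<T$, the probability that some increment of $W$ of length at most $h$ within $[0,T]$ has modulus at least $y$ is at most $C_\varepsilon Th^{-1}\exp[-y^2/\{(2+\varepsilon)h\}]$. Consequently
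\[
\max_k|V_k|\le\sqrt{2\omega}+o_\PP(1).
\]
By \eqref{eq:Lambda}, $h_n\max\Lambda=o_\PP(1)$, where the maximum is over $[\log k_n-h_n,\log K_n]$. Theorem~\ref{thm:strong}, \eqref{eq:increment} and \eqref{eq:Lip} now give, uniformly in the window,
\[
\overline E_kJ_k=A(\log k)-\sqrt{k/j}\,A(\log j)+o_\PP(1)=V_k+o_\PP(1).
\]
Thus $J_k=V_k+o_\PP(1)$. The same three facts give, again uniformly,
\begin{equation}\label{eq:split}
\sqrt k\,D_k=\sqrt j\,D_j+J_k\gamma(0)+o_\PP(1).
\end{equation}

\emph{Step 2: the hidden part.} The field $\mathcal G_j$ is generated by $\overline E_j$, by $E_{j+1},\ldots,E_{K_n}$ and by $X_{(K_n+1)},\ldots,X_{(n)}$. The vector $(E_1,\ldots,E_j)/\overline E_j$ is independent of these variables. Since $R_{i,j}=\exp\{L_{i,j}/(\ha_j\overline E_j)\}$, the conditional law of $\sqrt jD_j$ given $\mathcal G_j$ is $\mu_{j,\ha_j}$, where
\[
\mu_{j,a}:=\text{the law of }\sqrt j\,D_j^{a\overline E_j}.
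\]
By the uniformity in Theorem~\ref{thm:strong} and by \eqref{eq:Lip}, $\mu_{j,a}$ converges weakly to the law of $Z(0)$ as $j\to\infty$ and $a\to\alpha$.

Take any sequence of rules $\hk\in\mathcal R_n$, and put $\widehat\jmath:=j(\hk)$. For a bounded Lipschitz function $f$ on $\HH\times\mathbb R$, the condition $\{\hk=k\}\in\mathcal G_{j(k)}$ gives
\begin{align*}
\E f\bigl(\sqrt{\widehat\jmath}\,D_{\widehat\jmath},J_{\hk}\bigr)
&=\sum_k\E\Bigl[\mathbf 1_{\{\hk=k\}}\int f(z,J_k)\,\mu_{j(k),\ha_{j(k)}}(\mathrm dz)\Bigr]\\
&=\E f(Z',J_{\hk})+o(1),
\end{align*}
where $Z'$ is a copy of $Z(0)$ independent of the data. By Step~1, every subsequence has a further subsequence along which $J_{\hk}\toD J$ with $|J|\le\sqrt{2\omega}$. Along it, \eqref{eq:split} yields
\[
\sqrt{\hk}\,D_{\hk}\toD Z'+J\gamma(0),\qquad Z'\text{ and }J\text{ independent},
\]
and the rejection probability tends to $\E\beta_\alpha(J)$. Hence $\limsup\overline\beta_n\le\beta_\alpha(\sqrt{2\omega})$. If $\omega=0$, then (ii) and (iii) hold.

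\emph{Step 3: a rule approaching the bound.} Let $\omega>0$, so that $w_n\to\infty$, and fix $0<y<y'<\sqrt{2\omega}$. Let $\hk$ be the largest $k$ in the window with $J_k>y$, or $k_n$ if there is none. This rule belongs to $\mathcal R_n$.

Follow the sequence $K_n,j(K_n),j(j(K_n)),\ldots$ while it exceeds $\sqrt{k_nK_n}\ge e^{w_n/2}$. For large $n$ it makes at least $w_n$ steps, each of logarithmic length $h_n(1+o(1))$. The corresponding $V_k$ are independent, and each exceeds $y'$ with probability $w_n^{-y'^2/(2\omega)+o(1)}$. So one of them exceeds $y'$ with probability tending to one, and $\PP[J_{\hk}>y]\to1$. Step~2 gives $\liminf\overline\beta_n\ge\beta_\alpha(y)$. This proves (b) for finite $\omega$. The case $\omega=\infty$ follows because $\mathcal R_n$ increases with $h_n$.

\emph{Step 4: proof of} (a). Assume (i). Passing to subsequences, we may suppose that $h_n\log(2+w_n)\to0$ or that $w_n\to0$. Step~2 gives (ii) in the first case. In the second, Theorem~\ref{thm:strong} and the continuity and stationarity of $Z$ give $\max_k\|\sqrt kD_k-Z(\log K_n)\|=o_\PP(1)$, and (ii) follows. Applying (ii) to rules that nearly attain the supremum gives (iii).

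Now suppose that (i) fails. Then there is a subsequence along which either (b) applies with $\omega>0$, or $\min(h_n,w_n)\ge h$ for a constant $h>0$. In the first case (iii) fails. In the second, put $j:=\lceil e^{-h}K_n\rceil$. Select $K_n$ if $\sqrt{K_n}(1-\ha_{K_n}/\ha_j)>y$, and select $j$ otherwise. This rule belongs to $\mathcal R_n$.

By Theorem~\ref{thm:strong}, the selecting statistic, $\sqrt jD_j$ and $\sqrt{K_n}D_{K_n}$ converge jointly in law to $J:=A(0)-e^{h/2}A(-h)$, $Z(-h)$ and $Z(0)$. Since $\int_0^\infty e^{-z/2}\gamma(z)\dd z=0$, we find
\[
\E[JZ(-h)]=0,\qquad \E[JZ(0)]=\E\bigl[m_X-m_{e^{h/\alpha}X}\bigr]\ne0,\qquad X\sim\mathcal P(\alpha).
\]
The rejection probability therefore tends to $\beta\,\PP[J\le y]+\PP[J>y,\ \|Z(0)\|^2>q(\alpha)]$. Gaussian regression shows that $\PP[\|Z(0)\|^2>q(\alpha)\mid J>y]\to1$ as $y\to\infty$. For large $y$ the limit exceeds $\beta$, so (iii) fails.
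\end{proof}

\begin{rmk}
For $h_n=0$, Step~2 also gives a finite-sample result. The test that compares $\hk S_{\hk}$ with the $(1-\beta)$-quantile of the squared norm under $\mu_{\hk,\ha_{\hk}}$ has size at most $\beta+\zeta_n$ for every $n$. This is a conditional test of the kind studied, without selection, by \citet{Lockhart}.
\end{rmk}

\subsection{Null limit of the maximum}

To protect against arbitrary rules we need the law of $M_n:=\max_{k_n\le k\le K_n}kS_k$. The result is an analogue of the theorem of \citet{DE}. We begin with the Gaussian process and follow the blocking method of \citet{Pickands}; see \citet{Piterbarg} for finite-dimensional chi-square processes. Here there are infinitely many coordinates, all driven by one Brownian motion, so we give a direct proof. By Lemma~\ref{lem:spectrum}, the constants
\[
\kappa:=\frac{\langle\gamma(0),e_1\rangle^2}{\lambda_1},\qquad \theta:=\kappa\prod_{i\ge2}\Bigl(1-\frac{\lambda_i}{\lambda_1}\Bigr)^{-1/2}
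\]
are finite and positive.

\begin{prop}\label{prop:gumbel}
For every $x\in\mathbb R$, as $w\to\infty$,
\[
\PP\Bigl[\lambda_1^{-1}\max_{[0,w]}\|Z\|^2\le2\log w+\log\log w+x\Bigr]\to\exp\bigl(-\theta\pi^{-1/2}e^{-x/2}\bigr).
\]
\end{prop}

\begin{proof}
Rescale $\gamma$ so that $\lambda_1=1$. In this proof $u$ denotes a level tending to infinity.

\emph{Step 1: one short interval.} We claim that if $s:=u\delta\in[u^{1/30},u^{1/9}]$, then
\begin{equation}\label{eq:local}
\PP[\mathcal E]\sim\delta\,\theta\sqrt{u/(2\pi)}\,e^{-u/2},\qquad\text{where }\mathcal E:=\Bigl\{\max_{[0,\delta]}\|Z\|^2>u\Bigr\}.
\end{equation}
Let $\xi:=\langle Z(0),e_1\rangle$ and $V:=\|Z(0)-\xi e_1\|^2$. The function
\[
\nu(r):=\E\bigl[\xi I[\gamma'](r)\bigr]=\int_0^\infty\gamma'(r+z)\langle\gamma(z),e_1\rangle\dd z,\qquad r\ge0,
\]
is bounded and Lipschitz, and $\langle\nu(0),e_1\rangle=-\kappa/2$. The variable $V$ and the processes $W$ and $I[\gamma']-\xi\nu$ on $[0,\infty)$ are jointly independent of $\xi$. The variable
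\[
Y:=1+\sqrt V+\delta^{-1/2}\max_{[0,\delta]}|W|+\max_{[0,1]}\|I[\gamma']-\xi\nu\|
\]
has a sub-Gaussian tail, uniformly in $\delta$. By \eqref{eq:increment}, for $0\le\tau\le\delta$,
\begin{equation}\label{eq:localexp}
Z(\tau)-Z(0)=\gamma(0)W(\tau)+\xi\tau\nu(0)+O(|\xi|\delta^2+Y\delta).
\end{equation}
For $0<\varepsilon<1$ define
\[
H:=\max_{0\le\tau\le\delta}\bigl\{\operatorname{sgn}(\xi)\sqrt{\kappa u}\,W(\tau)-\kappa u\tau/2\bigr\},\qquad
\mathcal E^\pm:=\{\xi^2+V+2H>u\mp\varepsilon\}.
\]
Then $0\le H\le CY\sqrt s$. If $\xi^2\le u$, the norm of \eqref{eq:localexp} is at most $C(Y\sqrt s+s)/\sqrt u$. Hence each of $\mathcal E,\mathcal E^+,\mathcal E^-$ implies
\begin{equation}\label{eq:necessary}
\xi^2\ge u-V-C(Y\sqrt s+s).
\end{equation}
We have $\PP[\xi^2\ge y]\le e^{-y/2}$ for all $y$. Moreover, $\E e^{rV/2}<\infty$ for some $r>1$, since $\lambda_2<1$. By H\"older's inequality, each of the three events meets $\{Y>s\}$ in a set of probability at most
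\begin{equation}\label{eq:holder}
e^{-u/2}\,\E\bigl[e^{V/2+C(Y\sqrt s+s)};\,Y>s\bigr]\le Ce^{-u/2+Cs-cs^2}.
\end{equation}
This is negligible in \eqref{eq:local}.

Suppose that $Y\le s$. All three events occur if $\xi^2>u+1$, and by \eqref{eq:necessary} none occurs if $\xi^2<u-Cs^2$ with $C$ large. In the remaining range $|\xi|=\sqrt u+O(s^2/\sqrt u)$, and \eqref{eq:localexp} gives
\[
\max_{[0,\delta]}\|Z\|^2=\xi^2+V+2H+O(s^4/\sqrt u).
\]
The error tends to zero, so $\mathcal E^-\subset\mathcal E\subset\mathcal E^+$ on $\{Y\le s\}$ for large $u$.

Since $|\xi|$ is independent of $(V,H,Y)$, and $H$ is independent of $V$, the normal tail asymptotics and \eqref{eq:holder} give
\[
\PP[\mathcal E^\pm]\sim e^{\pm\varepsilon/2}\sqrt{2/(\pi u)}\,e^{-u/2}\,\E e^{V/2}\,\E e^H .
\]
Here $\E e^{V/2}=\theta/\kappa$. With $L:=\kappa s$ and $\Phi$ the standard normal distribution function, the reflection principle gives
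\[
\PP[H>y]=\Phi\Bigl(\frac{-y-L/2}{\sqrt L}\Bigr)+e^{-y}\Phi\Bigl(\frac{L/2-y}{\sqrt L}\Bigr),\qquad y>0,
\]
so that $\E e^H\sim L/2$. Letting $\varepsilon\to0$ proves \eqref{eq:local}.

\emph{Step 2: two intervals.} For all small $d>0$ and all unit vectors $f$,
\[
\int_d^\infty\langle\gamma(z),f\rangle^2\dd z\le1-cd .
\]
Indeed, the integral over $(0,\infty)$ is at most $1$. If $f$ is close to $\pm e_1$, the integrand is at least $\kappa/4$ near $z=0$. Otherwise the spectral gap bounds the full integral away from $1$.

By the Cauchy--Schwarz inequality, the cross-covariance operator of $Z(\tau)$ and $Z(\tau')$ thus has norm at most $\sqrt{1-cd}$ whenever $|\tau-\tau'|\ge d$. So the covariance eigenvalues $\mu_i$ of $G:=(Z(\tau),Z(\tau'))/\sqrt2$ are at most $1-\eta$, with $\eta:=cd/4$. Their sum is fixed, so only boundedly many exceed $1/2$. It follows that
\[
\E e^{(1+\eta)\|G\|^2/2}=\prod_i\{1-(1+\eta)\mu_i\}^{-1/2}\le C\eta^{-C}.
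\]
Take $d:=u^{-19/20}$, and consider two intervals of length at most $1$ at distance at least $d$. Cover them by grids of mesh $u^{-4}$. By \eqref{eq:increment} and \eqref{eq:Lambda}, outside an event of probability $Ce^{-cu^2}$ the oscillation of $Z$ on every cell is at most $1/u$. If $\|Z\|^2$ then exceeds $u-1$ on both intervals, some pair of grid points has $\|G\|^2>u-2$. Markov's inequality gives
\begin{equation}\label{eq:pair}
\PP\bigl[\|Z\|^2\text{ exceeds }u-1\text{ on both intervals}\bigr]\le Cu^Ce^{-u/2-cu^{1/20}}.
\end{equation}

\emph{Step 3: Poisson approximation.} Let $u:=2\log w+\log\log w+x$. Divide $[0,w]$ alternately into blocks of length $u^{-9/10}$ and gaps of length $u^{-19/20}$. There are $N\sim wu^{9/10}$ complete blocks. By \eqref{eq:local}, the exceedance probability $p$ of a block satisfies $Np\to\theta\pi^{-1/2}e^{-x/2}$. The gaps and the last incomplete block contribute $o(1)$.

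Multiply $\gamma(z)$ by $\chi(z-u)$, where $\chi$ is smooth, equal to $1$ on $(-\infty,0]$ and equal to $0$ on $[1,\infty)$. Call the resulting process $\widetilde Z$. By \eqref{eq:Ibound} and \eqref{eq:Lambda}, outside an event of probability $Ce^{-cu^2}$ the squared norms of $Z$ and $\widetilde Z$ differ on $[0,w]$ by at most $Cu^2e^{-u/4}$. The block exceedance events of $\widetilde Z$ therefore have probability $p(1+o(1))$, and their pairwise intersections obey the bound \eqref{eq:pair}.

Each of these events is independent of the collection of all those outside a neighborhood of $O(u^2)$ blocks. By \citet[Theorem~1]{AGG}, the probability that none occurs differs from $e^{-Np(1+o(1))}$ by at most $b_1+b_2$. Here $b_1$ sums the products of probabilities over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs. We have $b_1=O(Nu^2p^2)\to0$. Since $Ne^{-u/2}=O(u)$, \eqref{eq:pair} gives $b_2\to0$.
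\end{proof}

\begin{thm}\label{thm:max}
Assume \eqref{eq:null}. If $w_n\to w<\infty$, then $M_n\toD\max_{[0,w]}\|Z\|^2$. If $w_n\to\infty$, then for every $x\in\mathbb R$
\[
\PP\bigl[M_n/\lambda_1\le2\log w_n+\log\log w_n+x\bigr]\to\exp\bigl(-\theta\pi^{-1/2}e^{-x/2}\bigr).
\]
The second statement does not require $k_n\to\infty$.
\end{thm}

\begin{proof}
For later use we treat $M_n^{a_n}:=\max_{k_n\le k\le K_n}kS_k^{a_n}$ for any deterministic sequence $a_n\to\alpha$. If $w_n\to w<\infty$, then Theorem~\ref{thm:strong}, \eqref{eq:Lip} and stationarity give $M_n^{a_n}\toD\max_{[0,w]}\|Z\|^2$. If $w_n\to\infty$, they give, together with \eqref{eq:Lambda},
\begin{align}
\max_{k_n\le k\le k_nw_n}kS_k^{a_n}&=O_\PP(\log\log w_n),\label{eq:low}\\
\max_{k_nw_n\le k\le K_n}kS_k^{a_n}&=\max_{[\log(k_nw_n),\log K_n]}\|Z\|^2+O_\PP\bigl((|a_n-\alpha|+w_n^{-1/4})\log w_n\bigr).\label{eq:high}
\end{align}
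The last interval has length $w_n-\log w_n\sim w_n$. Take $a_n=\alpha$ and apply Proposition~\ref{prop:gumbel}.
\end{proof}

\subsection{Parametric-bootstrap calibration for arbitrary rules}

Let $q_n^{\max}(a)$ be the $(1-\beta)$-quantile of $M_n^a$, which can be simulated from Pareto samples of size $K_n$. The adjusted test rejects at $k$ if $kS_k>q_n^{\max}(\ha_k)$. Calibration by a maximum over a tuning parameter is used for kernel bandwidths by \citet{AK}.

\begin{thm}\label{thm:boot}
For every sequence of windows with $k_n\to\infty$ satisfying \eqref{eq:null},
\[
\PP\bigl[kS_k>q_n^{\max}(\ha_k)\text{ for some }k\in[k_n,K_n]\bigr]\to\beta .
\]
Thus the worst-case size of the adjusted test over all selection rules tends to $\beta$. If \eqref{eq:null} holds only with some $K_n'\le K_n$ in place of $K_n$, the probability of a rejection at some $k\in[k_n,K_n']$ is at most $\beta+o(1)$.
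\end{thm}

\begin{proof}
Work in the ideal model, along a subsequence on which $w_n\to w\in[0,\infty]$. Fix a small $\varepsilon>0$. The limit law in Theorem~\ref{thm:max} is continuous, by Lemma~\ref{lem:atoms} when $w<\infty$. Let $x_n^\pm$ be its quantiles of order $1-\beta\pm\varepsilon$, expressed on the scale of $M_n$.

Let $w<\infty$. The preceding proof shows that $x_n^-\le q_n^{\max}(a)\le x_n^+$ for large $n$, uniformly in $|a-\alpha|\le k_n^{-1/3}$. By \eqref{eq:qconv}, all $\ha_k$ in the window lie in this range with probability tending to one. The probability in the theorem is therefore within $\varepsilon+o(1)$ of $\beta$.

Let $w=\infty$. By \eqref{eq:low} and \eqref{eq:high}, the same argument applies to the indices $k\ge k_nw_n$, with the range $|a-\alpha|\le w_n^{-1/3}$. Also, \eqref{eq:high} gives $q_n^{\max}(a)\ge\lambda_1\log w_n$ for large $n$, uniformly in $|a-\alpha|\le k_n^{-1/3}$. By \eqref{eq:low}, the smaller indices cause no rejection with probability tending to one. Letting $\varepsilon\to0$ proves the limit.

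The event in the last assertion depends only on the ratios with $k\le K_n'$. Up to $o(1)$, its probability may be computed for exact Pareto ratios, and it is then contained in the event just treated.
\end{proof}

By the last assertion, the window can be chosen without knowing where the Pareto tail begins.

\subsection{Consistency}

Let $U(v):=F^{-1}(1-1/v)$, $v>1$, be the tail quantile function. The hypothesis of the next theorem says that the upper fraction $p$ of $F$ is neither Pareto nor a point mass. No continuity or moment condition is imposed.

\begin{thm}\label{thm:cons}
Let $0<p\le1$, and suppose that $U$ is not of the form $c_0v^r$, $r\ge0$, on $(1/p,\infty)$. Then, almost surely,
\[
\liminf_{n\to\infty}\ \min_{pn\le k\le n}S_k>0,
\]
and for all large $n$ both the unadjusted and the adjusted test reject at every $k\ge pn$. In particular, both are consistent for every selection rule with $\PP[\hk\ge pn]\to1$.
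\end{thm}

\begin{proof}
Fix an outcome for which the empirical distribution function converges uniformly to $F$. Any sequence of pairs $(n,k)$ with $n\to\infty$ and $k\ge pn$ has a subsequence along which $k/n\to s\in[p,1]$ and $X_{(k+1)}\to u\in[1,\infty)$. The empirical quantile function converges at each continuity point of $F^{-1}$. Hence the empirical law of $R_{1,k},\ldots,R_{k,k}$ converges weakly to the law of $R:=U(\eta/s)/u$, where $\eta\sim\mathcal P(1)$. We have $R\ge1$, and by hypothesis $R$ is neither Pareto nor constant.

By Fatou's lemma, $\liminf1/\ha_k\ge\E\log R>0$. Along a further subsequence, $\ha_k\to a\in[0,\infty)$, and dominated convergence gives
\[
D_k\to a\ell_1-\E[m_R+a\ell_R]\quad\text{in }\HH .
\]
The limit is continuous in $t$. It is nonzero by the characterization if $a>0$, and it is strictly negative if $a=0$. This proves the first assertion. It also shows that $\max_{k\ge pn}\ha_k$ stays bounded.

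It remains to show that all critical values are $o(n)$, uniformly in $k\le n$ and $0<a\le a_1$, for each $a_1$. By \eqref{eq:kernel} and Markov's inequality, $q(a)\le\|m_1\|^2/\beta$. For the bootstrap quantiles, let $\varepsilon_k$ be the Kolmogorov distance between the empirical law of $(L_{i,k})_{i\le k}$ and the law of $E$. By \eqref{eq:L}, $\varepsilon_k\to0$ almost surely. The function $m_x(t)+a\ell_x(t)$ decreases in $x\ge1$ from $(1+a+t)e^{-t}$ to zero. Integration by parts in \eqref{eq:Dsplit} therefore gives
\[
\sup_{0<a\le a_1}\|D_k^a\|\le C\bigl(\varepsilon_k+|1/\overline E_k-1|\bigr)\to0 .
\]
Thus $\sup_{a\le a_1}\max_{k\le n}kS_k^a=o(n)$ almost surely, and the quantiles are $o(n)$ as required.
\end{proof}

For $p=1$ the theorem shows that the original test of \citet{BEK} is also consistent when $\E\log X_1=\infty$.

\subsection{Joint limit under ordered testing}

Following \citet{CS}, raise the threshold until the unadjusted test first fails to reject:
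\[
\hk:=\max\{k<n:\ kS_k\le q_k(\ha_k)\},
\]
with $\hk:=1$ if the set is empty. We consider tails that are not exactly Pareto above any threshold, namely
\begin{equation}\label{eq:hall}
U(v)=c_0v^{1/\alpha}\{1+dv^{-\rho}+o(v^{-\rho})\}\quad\text{as }v\to\infty,\qquad d\ne0,\ \rho>0 .
\end{equation}
Put $k_n^*:=n^{2\rho/(2\rho+1)}$ and $b:=-\alpha d\rho\,\mathrm{Cov}[X^{-\alpha\rho},m_X]\in\HH$, where $X\sim\mathcal P(\alpha)$. Both arguments of the covariance decrease strictly in $X$, so $b\ne0$. Define
\[
Z^*(\tau):=Z(\tau)+e^{(\rho+1/2)\tau}b,\qquad A^*(\tau):=-\alpha A(\tau)+e^{(\rho+1/2)\tau}\frac{\alpha^2d\rho}{1+\rho}.
\]

\begin{thm}\label{thm:joint}
Under \eqref{eq:hall}, the time $\tau^*:=\sup\{\tau:\|Z^*(\tau)\|^2\le q(\alpha)\}$ is almost surely finite, and
\[
\Bigl(\frac{\hk}{k_n^*},\ \frac{X_{(\hk+1)}}{U(n/k_n^*)},\ \sqrt{\hk}\,(\ha_{\hk}-\alpha),\ \sqrt{\hk}\,D_{\hk}\Bigr)
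\toD\bigl(e^{\tau^*},\,e^{-\tau^*/\alpha},\,A^*(\tau^*),\,Z^*(\tau^*)\bigr)
\]
in $\mathbb R^3\times\HH$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:cons} applies for every $p>0$. By a diagonal argument there is a sequence $K_n=o(n)$ with $K_n/k_n^*\to\infty$ and $\PP[\hk>K_n]\to0$. Choose $k_n\to\infty$ with $k_n/k_n^*\to0$.

Represent the sample as $X_{(i)}=U(\exp L_{i,n})$. We have $L_{i,n}=L_{i,k}+L_{k+1,n}$, and \eqref{eq:L} gives $L_{k+1,n}=\log(n/k)+O(k^{-3/8})$. Hence, almost surely and uniformly in $k_n\le k\le K_n$ and $i\le k$, we have $X_{(k+1)}\sim c_0(n/k)^{1/\alpha}$ and
\[
\alpha\log R_{i,k}=L_{i,k}+(k/n)^\rho\{\alpha d(e^{-\rho L_{i,k}}-1)+o(1)\}.
\]
Let $\phi$ be smooth with bounded derivatives. By Taylor's formula and \eqref{eq:phi}, replacing $L_{i,k}$ by $\alpha\log R_{i,k}$ changes $k^{-1}\sum_i\phi(L_{i,k})$ by $(k/n)^\rho$ times
\[
\alpha d\,\E[\phi'(E)(e^{-\rho E}-1)]+o(1)=-\alpha d\rho\int_0^\infty e^{-(\rho+1/2)z}\widetilde\phi(z)\dd z+o(1).
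\]
The statistics $\ha_k$ and $D_k$ are continuously differentiable functions of three such means, those of $z$, $\phi_1(z)$ and $\phi_2(z)$. As in the proof of Theorem~\ref{thm:strong}, their linearizations correspond to $\widetilde\phi(z)=-\alpha e^{-z/2}$ and $\widetilde\phi=\gamma$, respectively.

Write $k=k_n^*e^\tau$, so that $\sqrt k(k/n)^\rho=e^{(\rho+1/2)\tau}$. Shift the time of $W$ by $\log k_n^*$, which does not change the law of $(A,Z)$. Theorem~\ref{thm:strong} gives, uniformly in $k_n\le k\le K_n$,
\begin{equation}\label{eq:drift}
\bigl(\sqrt k(\ha_k-\alpha),\sqrt kD_k\bigr)=(A^*(\tau),Z^*(\tau))+o_\PP(1)\{1+e^{(\rho+1/2)\tau}\}.
\end{equation}
In the same range $\ha_k\to\alpha$ uniformly, so $q_k(\ha_k)\to q(\alpha)$ uniformly.

As $\tau\to\infty$ we have $\|Z^*(\tau)\|\sim e^{(\rho+1/2)\tau}\|b\|$, so $\tau^*<\infty$. The moving average $Z$ is ergodic and $\PP[Q_\alpha<q(\alpha)/2]>0$, so $\tau^*>-\infty$. Almost surely, for every $\varepsilon>0$,
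\[
\inf_{\tau\ge\tau^*+\varepsilon}\frac{\|Z^*(\tau)\|-\sqrt{q(\alpha)}}{1+e^{(\rho+1/2)\tau}}>0,\qquad
\min_{[\tau^*-\varepsilon,\tau^*]}\|Z^*\|^2<q(\alpha).
\]
The first inequality follows from continuity and the growth of $Z^*$. The second follows from Lemma~\ref{lem:atoms}, by which $q(\alpha)$ is not the minimum of $\|Z^*\|^2$ on any interval with rational endpoints. Together with \eqref{eq:drift}, they give $\log(\hk/k_n^*)-\tau^*=o_\PP(1)$. The continuity of $A^*$ and $Z^*$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The effect of threshold selection on the Stein--Laplace test depends on the width of the search and on how much of the retained sample the rule inspects. Condition \eqref{eq:criterion} says exactly when the known-endpoint calibrations are valid for a whole class $\mathcal R_n$. If it fails, some rule based on the Hill plot inflates the size, although particular rules in the class may still be harmless. Bootstrapping the maximum controls the level for every rule, and it preserves consistency when a fixed fraction of the sample is retained.

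The results assume independent observations and exact quantiles, and we have not examined finite samples by simulation. The Gumbel approximation may be slow, since $w_n\le\log n$. For applications we therefore suggest the bootstrap of Theorem~\ref{thm:boot}, which is valid for short and long windows alike. The corresponding criterion for serially dependent data remains to be found.

\end{document}
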